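# A Sharp Dimension Threshold for Static Robust Stabilization of Discrete-Time Linear Systems with a Common Input Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compact set of stabilizable discrete-time linear systems can always be robustly stabilized by nonlinear dynamic state-feedback, but not always by static feedback. This paper determines how much uncertainty static feedback can always handle. We consider compact sets of stabilizable systems with a common input direction, that is, a vector that none of the input matrices annihilates. We prove that if the lower box dimension of the set is smaller than the dimension of the reachable subspace of each member, then a single static, time-invariant, piecewise affine state-feedback makes all members exponentially input-to-state stable. The feedback, which is discontinuous in general, can meet every strict bound on the decay rate that dynamic feedback can meet. In particular, a polytope of controllable systems with full-column-rank input matrices needs no controller memory if it has fewer uncertain parameters than states, however large their ranges are. The threshold is sharp: when the two dimensions are equal, every static feedback may fail.

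## I. Introduction

Robust stabilization asks for one feedback law that stabilizes every system in a given family. When the family is large, the usual remedy is adaptation: the controller collects information about the plant and stores it in an internal state. Controllers that search through candidate gains in this way stabilize very general families [2], [3]. A basic question is when this internal state is really needed.

For linear controllers, memory and time variation are known to help [4], [5]. For nonlinear *static* feedback, the picture is less complete. Such laws can outperform linear ones [6], [7], and sufficient conditions are available for finite collections of single-input systems [8]. In continuous time, countable families of stabilizable systems admit continuous static laws that achieve Lyapunov stability, though not asymptotic stability in general [9]. If the plant switches arbitrarily among finitely many linear modes, memory offers no advantage [10]. That result does not cover constant unknown parameters, which a controller with memory can learn.

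Constant parameters were recently studied in discrete time by Shakouri, Heidema, and van Waarde [1]. They proved that every compact set of stabilizable systems is stabilized by a nonlinear dynamic state-feedback. They also raised the question of the fundamental limitations of nonlinear static feedback, and gave a compact set for which no static law works. Their example is a scalar one, padded with zeros in higher dimensions. It leaves open whether static feedback must fail once the uncertainty is large, or whether something else is responsible. Robustness to process noise is also left open in [1].

In this paper, we show that large uncertainty is no obstacle to static feedback as long as its *dimension* is small enough. Our positive results concern compact sets of stabilizable systems with a common input direction. Such a direction exists, for example, when all input matrices have full column rank. There are three contributions:

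1. If the lower box dimension of such a set is smaller than the dimension of every member's reachable subspace, then one static state-feedback stabilizes all members (Theorem 8). For controllable systems with $n$ states, this allows $n-1$ uncertain parameters with arbitrary bounded ranges (Corollary 9).
2. Under the same conditions, static feedback meets every strict bound on the decay rate that dynamic feedback can meet. It also achieves input-to-state stability with a linear gain, for both process and measurement noise (Theorems 8 and 11).
3. The threshold cannot be raised. In particular, for every $n$ there is an $n$-parameter box of controllable single-input systems that no static law stabilizes (Theorem 13). The common input direction cannot be dropped either (Proposition 14).

The idea is to store the adaptation in the state of the plant. At resolution $\delta$, a $d$-dimensional set has about $\delta^{-d}$ models, while an $r$-dimensional reachable subspace has room for about $\delta^{-r}$ cells at each scale. If $d<r$, each model can own a thin tube that leads toward the origin. The main difficulty is that a static law cannot be initialized and cannot tell how the state entered a tube. A plant may start in the wrong tube, be thrown into another, and circulate forever. This must be excluded for a continuum of plants and for every initial state.

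Several ingredients have known origins. Covering the uncertainty and falsifying models in turn comes from [1], [3]. Signaling through the plant state goes back to [11]. We also use hysteresis [12], persistency of excitation [13], a dimension count of the kind used in embedding theory [14], and the Lovász local lemma [15].

Section II collects preliminaries and Section III states the problem. Section IV introduces the reference trajectories from which Section V builds the feedback law. Section VI proves the limitations, Section VII gives examples, and Section VIII concludes. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Notation

We write $\mathbb Z_+$ for the nonnegative integers, $e_i$ for the standard basis vectors, and $\operatorname{col}$ for vertical stacking. Vectors carry the Euclidean norm and matrices the spectral norm. Let $\Sigma:=\mathbb R^{n\times n}\times\mathbb R^{n\times m}$, with distance $\|[\,A-A'\ \ B-B'\,]\|$.

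For $\alpha\in(0,1]$, the set $\Sigma_{\rm stab}(\alpha)$ consists of the pairs $(A,B)$ for which some $A+BK$ has spectral radius less than $\alpha$. We put $\Sigma_{\rm stab}:=\Sigma_{\rm stab}(1)$.

### B. Two dimensions of a set of systems

**Definition 1.** Let $\mathcal S\subset\Sigma$ be nonempty and compact, and let $\mathcal N(\mathcal S,\delta)$ be the least number of balls of radius $\delta$, centered in $\mathcal S$, that cover $\mathcal S$. The *lower box dimension* and the *reachable dimension* of $\mathcal S$ are
$$
\dim\mathcal S:=\liminf_{\delta\downarrow0}\frac{\log\mathcal N(\mathcal S,\delta)}{\log(1/\delta)},\qquad
r(\mathcal S):=\min_{(A,B)\in\mathcal S}\operatorname{rank}[\,B\ \ AB\ \cdots\ A^{n-1}B\,].
$$

If $\mathcal S$ is a Lipschitz image of a compact subset of $\mathbb R^\ell$, or a finite union of such images, then $\dim\mathcal S\le\ell$. If all members of $\mathcal S$ are controllable, then $r(\mathcal S)=n$.

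### C. The local lemma

The following is the general Lovász local lemma [15, Lem. 5.1.1], with the weight of each event set to twice its probability.

**Lemma 2.** Consider finitely many events, each determined by a specified subset of a family of independent random variables. Suppose that each event has probability at most $1/4$, and that the other events sharing a variable with it have total probability at most $1/4$. Then, with positive probability, none of the events occurs.

## III. Problem Formulation

Consider the system
$$
x(t+1)=Ax(t)+Bu(t)+w(t),
$$
with state $x(t)\in\mathbb R^n$, input $u(t)\in\mathbb R^m$, and disturbance $w(t)\in\mathbb R^n$. The pair $(A,B)$ is constant and unknown. It belongs to a given nonempty compact set $\Sigma_{\rm pk}\subset\Sigma$, the prior knowledge. A static state-feedback $u(t)=g(x(t))$ gives the closed loop
$$
x(t+1)=Ax(t)+Bg(x(t))+w(t).\tag{1}
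$$

**Definition 3** ([1, Def. 14]). The set $\Sigma_{\rm pk}$ *enables robust stabilization by static state-feedback* if some $g:\mathbb R^n\to\mathbb R^m$ makes (1), with $w=0$, globally asymptotically stable for each $(A,B)\in\Sigma_{\rm pk}$.

Since $g$ is arbitrary, this notion admits laws that rely on exact arithmetic and fail under the slightest noise. We use it for our negative results. Our positive results establish the following stronger property.

**Definition 4.** Let $\alpha\in(0,1]$. A map $g$ is a *static $\alpha$-stabilizer* of $\Sigma_{\rm pk}$ if there are $c\ge1$ and $\beta\in(0,\alpha)$ such that $\|g(x)\|\le c\|x\|$ for all $x$, and
$$
\|x(t)\|\le c\beta^t\|x(0)\|+c\sum_{\tau=0}^{t-1}\beta^{t-1-\tau}\|w(\tau)\|\tag{2}
$$
for all $(A,B)\in\Sigma_{\rm pk}$, all solutions of (1), and all $t\in\mathbb Z_+$.

Inequality (2) is exponential input-to-state stability. It gives a finite $\ell_p$ gain from $w$ to $(x,u)$ for every $p\in[1,\infty]$. It also covers measurement noise: if $u=g(x+\xi)$, then $x+\xi$ obeys (1) with disturbance $w(t)+\xi(t+1)-A\xi(t)$.

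**Definition 5.** A vector $\bar v\in\mathbb R^m$ is a *common input direction* of $\Sigma_{\rm pk}$ if $B\bar v\ne0$ for all $(A,B)\in\Sigma_{\rm pk}$.

Such a vector exists if every $B$ has full column rank, or if $B$ is known and nonzero. Neither the sign nor the direction of $B\bar v$ needs to be known.

**Problem 1.** Among compact sets of stabilizable systems with a common input direction and a given reachable dimension, determine up to which value of $\dim\Sigma_{\rm pk}$ robust stabilization by static state-feedback is always possible. Below that value, determine for which $\alpha$ a static $\alpha$-stabilizer exists.

## IV. Reference Trajectories

In this section, we attach reference trajectories to a finite collection of models and record two of their properties. We assume that $\Sigma_{\rm pk}\subset\Sigma_{\rm stab}(\alpha)$ has a common input direction $\bar v$ and that $\dim\Sigma_{\rm pk}<r:=r(\Sigma_{\rm pk})$. Fix $d_0$ and $d$ with
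$$
\dim\Sigma_{\rm pk}<d_0<d<r.
$$

### A. Choices that do not depend on the resolution

For each system in $\Sigma_{\rm pk}$, there are $K$, $P>0$, and $\rho'<\alpha$ with $(A+BK)^\top P(A+BK)<\rho'^2P$. This inequality persists in a neighborhood. By compactness, there are $\rho\in(0,\alpha)$ and $\kappa\ge1$ such that every $(A,B)\in\Sigma_{\rm pk}$ has a gain $K$ with
$$
\|K\|\le\kappa,\qquad\|(A+BK)^t\|\le\kappa\rho^t\quad\text{for all }t\in\mathbb Z_+.\tag{3}
$$
The set $\mathcal K$ of all such triples $(A,B,K)$ is compact. Fix $\rho<\rho_1<\eta<\beta<\alpha$.

Choose a closed ball $U$ around $\bar v$ and $b_1,b_2>0$ such that $b_1\le\|Bv\|\le b_2$ for all $v\in U$ and $(A,B)\in\Sigma_{\rm pk}$. Choose an integer $k_1>2n$ and vectors $\nu_k\in\operatorname{int}U$, $k\in\mathbb Z_+$, such that $\nu_k=\bar v$ for $k\ge k_1$ and
$$
\operatorname{span}\{\operatorname{col}(\nu_k,\dots,\nu_{k-n})\mid 2n\le k<k_1\}=\mathbb R^{m(n+1)}.\tag{4}
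$$
This is achieved by concatenating the members of a basis contained in the open set $(\operatorname{int}U)^{n+1}$.

Let $V_k:=\nu_k+[-\zeta,\zeta]^m$. We take $\zeta>0$ so small that $V_k\subset U$ and that (4) holds with $\nu_k$ replaced by any $v_k\in V_k$. Finally, put $k_2:=k_1+n$ and, for some $\Lambda>1$,
$$
a_k:=\begin{cases}\Lambda^k,&k\le k_2,\\ \Lambda^{k_2}\eta^{k-k_2},&k>k_2.\end{cases}
$$
Note that $a_{k-l}\le\eta^{-l}a_k$ for $0\le l\le k$. The values of $\zeta$ and $\Lambda$ are fixed in Lemma 6.

### B. Tracks and cells

For arbitrarily small $\delta>0$, there are $q\le\delta^{-d_0}$ triples $(A_j,B_j,K_j)\in\mathcal K$ such that each system in $\Sigma_{\rm pk}$ is within $\delta$ of one of the *models* $(A_j,B_j)$. We consider only such $\delta$. Extend the triples $q$-periodically to $j\in\mathbb Z$, and put $W_j:=A_j+B_jK_j$ and
$$
L:=\lceil\log^2(1/\delta)\rceil,\qquad\Gamma:=\exp(L^2),\qquad T:=\lceil\delta^{-d}\rceil.
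$$

A *node* is a pair $p=(j,k)$ with $j\in\mathbb Z$ and $0\le k\le T$. It lies on *track* $j$, has *age* $k$, and has *scale* $s_p:=\Gamma^{2j}a_k$. It is *mature* if $k\ge n$. Given vectors $v_{j,k}\in V_k$, define the reference trajectories
$$
x_{j,0}=0,\qquad u_{j,k}=K_jx_{j,k}+s_{j,k}v_{j,k},\qquad x_{j,k+1}=A_jx_{j,k}+B_ju_{j,k}.\tag{5}
$$

Each node $p=(j,k)$ has a *cell* $D_p\subset\mathbb R^n$:

- For $1\le k\le k_1$, it is the closed ball with center $x_p$ and radius $L\delta s_p$.
- For $k>k_1$, it is the closed ball with center $x_p$ and radius $L^2\delta s_p$.
- For $k=0$, it is the shell $\mathcal A_j:=\{x\mid\Gamma^{2j-3}\le\|x\|<\Gamma^{2j-1}\}$ with the balls of all tracks removed.

The cells cover $\mathbb R^n\setminus\{0\}$. For a system $(A,B)$, a *successor* of $p=(j,k)$ is any point
$$
x^+=Ax+B(K_jx+s_pv_p)+w\quad\text{with }x\in D_p,\ \|w\|\le\delta\|x\|.
$$
We write $p\to p'$ if some successor of $p$ lies in $D_{p'}$. This relation depends on $(A,B)$.

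From now on, $C$ and the constants implicit in $O(\cdot)$ may change from line to line. They never depend on $\delta$, the vectors $v_p$, the nodes, or the system in $\Sigma_{\rm pk}$.

The first lemma relates norms to scales. It is proved in Appendix A.

**Lemma 6.** One can fix $\zeta$, $\Lambda$, and $c_1,c_2>0$ so that the following statements hold for all small $\delta$, all choices of the $v_p$, all $(A,B)\in\Sigma_{\rm pk}$, and all nodes $p=(j,k)$:

(a) If $k\ge1$ and $x\in D_p$, then $c_1s_p\le\|x\|\le c_2s_p$.

(b) Every successor $x^+$ of $p$ satisfies $\|x^+\|\le c_2s_p$.

(c) If $k<k_1$, then every successor satisfies $\|x^+\|\ge c_1s_p$ and $x^+\in\mathcal A_{j+1}$. Among the cells of ages $1,\dots,k_2$, only $D_{j,k+1}$ can contain it.

The second lemma shows that the first $k_1$ steps of a track form a conclusive test. A system that nearly reproduces them nearly reproduces the entire track, and it is stabilized by $K_j$. This holds even though the system may differ substantially from the model outside the reachable subspace. The proof is in Appendix B.

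**Lemma 7.** There is $\mu_0>0$, independent of $\delta$ and the $v_p$, with the following property. For $(A,B)\in\Sigma_{\rm pk}$ and $j\in\mathbb Z$, put
$$
y_k:=Ax_{j,k}+Bu_{j,k}-x_{j,k+1}.\tag{6}
$$
Suppose that $\|y_k\|\le\mu s_{j,k}$ for $n\le k<k_1$, where $\mu\le\mu_0$. Then $\|y_k\|\le C\mu s_{j,k}$ for all $k<T$, and $\|(A+BK_j)^t\|\le C\rho_1^t$ for all $t\in\mathbb Z_+$.

## V. Nonlinear Static State-Feedback

The main result is that, below the dimension threshold, the obvious necessary condition is sufficient for static feedback.

**Theorem 8.** Suppose that $\Sigma_{\rm pk}$ is compact, has a common input direction, and satisfies
$$
\dim\Sigma_{\rm pk}<r(\Sigma_{\rm pk}).\tag{7}
$$
Let $\alpha\in(0,1]$. Then $\Sigma_{\rm pk}$ has a static $\alpha$-stabilizer *if and only if* $\Sigma_{\rm pk}\subset\Sigma_{\rm stab}(\alpha)$. In particular, the following statements are equivalent:

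(a) $\Sigma_{\rm pk}$ has a static $1$-stabilizer.

(b) $\Sigma_{\rm pk}$ enables robust stabilization by static state-feedback.

(c) $\Sigma_{\rm pk}\subset\Sigma_{\rm stab}$.

By [1, Thm. 9], the inclusion $\Sigma_{\rm pk}\subset\Sigma_{\rm stab}(\alpha)$ also characterizes robust $\alpha$-exponential stabilization by *dynamic* feedback. Under the hypotheses of Theorem 8, the two classes of feedback therefore achieve the same values of $\alpha$.

**Corollary 9.** Let $\Sigma_{\rm pk}=\{(A(\theta),B(\theta))\mid\theta\in\Theta\}$, where $\Theta\subset\mathbb R^\ell$ is compact and the parametrization is Lipschitz. Suppose that every member is controllable and every $B(\theta)$ has full column rank. If $\ell<n$, then $\Sigma_{\rm pk}$ has a static $\alpha$-stabilizer for every $\alpha\in(0,1]$.

Both results are proved after Theorem 11. The central step is the following lemma, which controls the unintended transitions between cells for all systems at once. Its proof, in Appendix C, is where (7) is used.

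**Lemma 10.** In the setting of Section IV, there is an integer $N\ge1$ with the following property. For all small $\delta$, one can choose $v_{j,k}\in V_k$ with $v_{j+q,k}=v_{j,k}$ such that:

(a) The cells are pairwise disjoint.

(b) For every system in $\Sigma_{\rm pk}$, if $(j,k)\to p'$ and $k<k_1$, then $p'=(j,k+1)$ or $p'=(j+1,0)$.

(c) For every system in $\Sigma_{\rm pk}$, each chain $p_0\to p_1\to\dots\to p_N$ of mature nodes satisfies $s_{p_N}\le\beta^Ns_{p_0}$.

With this choice, the cells partition $\mathbb R^n\setminus\{0\}$. We define the feedback law by $g(0):=0$ and
$$
g(x):=K_jx+s_{j,k}v_{j,k}\qquad\text{for }x\in D_{j,k}.\tag{8}
$$
It is affine on each cell and satisfies $g(\Gamma^{2q}x)=\Gamma^{2q}g(x)$, so finitely many numbers specify it.

**Theorem 11.** In the setting of Section IV, let $\delta$ be sufficiently small and let the $v_p$ be as in Lemma 10. Then (8) is a static $\alpha$-stabilizer of $\Sigma_{\rm pk}$.

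Theorem 11 is proved in Appendix D.

*Proof of Theorem 8 and Corollary 9.* Sufficiency of $\Sigma_{\rm pk}\subset\Sigma_{\rm stab}(\alpha)$ is Theorem 11.

For necessity, let $(A,B)\in\Sigma_{\rm pk}\setminus\Sigma_{\rm stab}(\alpha)$. The Hautus test [1, Lem. 5] gives a nonzero complex row vector $\xi$ with $\xi B=0$, $\xi A=\lambda\xi$, and $|\lambda|\ge\alpha$. With $w=0$, every input yields $|\xi x(t)|\ge\alpha^t|\xi x(0)|$, which rules out (2).

For $\alpha=1$, the same argument shows that (b) implies (c). Sufficiency shows that (c) implies (a), and (a) implies (b) by definition.

In Corollary 9, we have $\dim\Sigma_{\rm pk}\le\ell<n=r(\Sigma_{\rm pk})$, and any nonzero vector is a common input direction. Pole placement gives $\Sigma_{\rm pk}\subset\Sigma_{\rm stab}(\alpha)$ for every $\alpha$. ∎

The law (8) operates as follows. Outside the balls, the magnitude of the state selects a model, and a large input starts the corresponding track. The first $k_1$ steps test that model. If the test fails, the state lands in the next shell, which selects the next model. If the test succeeds, the state follows the track far below its starting magnitude.

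The balls used after the test are wider than those used during it. This hysteresis prevents a system from barely passing the test and then leaving the track. Lemma 10(c) takes care of states that start in a ball without having passed any test.

**Remark 12.** Theorem 11 is an existence result. The number of cells and the constant $c$ in (2) are very large. For example, the search may amplify the state by a factor of order $\Gamma^{2q}$ before it decays. We do not claim that static feedback matches the transient performance of dynamic feedback.

## VI. Fundamental Limitations of Static Feedback

In this section, we show that the strict inequality (7) and the common input direction are both needed in Theorem 8, and that continuity of $g$ cannot be required.

### A. Sharpness of the threshold

The set in [1, Thm. 15] contains a system with $B=0$. The next theorem shows that static feedback can fail exactly at the threshold, even with a known input matrix. Like [1, Lem. 16], its proof exhibits a nonzero equilibrium.

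**Theorem 13.** Let $1\le m\le r\le n$. There is a compact set $\Sigma_{\rm pk}$ that does not enable robust stabilization by static state-feedback, although:

(a) all members have the same input matrix, of full column rank;

(b) $\Sigma_{\rm pk}\subset\Sigma_{\rm stab}(\alpha)$ for every $\alpha\in(0,1]$;

(c) $\dim\Sigma_{\rm pk}=r(\Sigma_{\rm pk})=r$.

For $m=1$, this set is an affine image of the box $[-2,2]^r$.

*Proof.* First let $n=r$. Partition $\{1,\dots,r\}$ into $m$ nonempty blocks of consecutive indices. Define $A_0$ by $(A_0x)_i=x_{i+1}$ if $i$ and $i+1$ are in the same block, and $(A_0x)_i=0$ otherwise. Let the columns of $B$ be the vectors $e_i$ for which $i$ is last in its block. Let $\mathcal H$ be the set of first indices of the blocks, and take
$$
\Sigma_{\rm pk}:=\{(A_0+\theta e_h^\top,B)\mid h\in\mathcal H,\ \theta\in[-2,2]^r\}.\tag{9}
$$
This is a union of $m$ cubes of dimension $r$.

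Every member $(A,B)$ is controllable. Indeed, suppose that $\xi A=\lambda\xi$ and $\xi B=0$. The last entry of $\xi$ in each block is then zero, and $\xi_i=\lambda\xi_{i+1}$ within each block. Hence $\xi=0$. This proves (a)–(c).

Suppose that $g$ stabilizes all members. Consider a closed-loop trajectory of $(A_0,B)$ with $x(0)\ne0$. It tends to zero, so $\max_{t,i}|x_i(t)|$ is attained and is positive. Each entry is shifted unchanged to the first position of its block. The maximum is therefore attained at some time $t$ and some $h\in\mathcal H$. It follows that
$$
\theta:=\frac{x(t)-x(t+1)}{x_h(t)}\in[-2,2]^r.
$$
For this $\theta$,
$$
(A_0+\theta e_h^\top)x(t)+Bg(x(t))=x(t+1)+\theta x_h(t)=x(t).
$$
Thus a member of (9) has a nonzero closed-loop equilibrium, a contradiction.

For $n>r$, replace each $(A,B)$ by $(\operatorname{diag}(A,0),\operatorname{col}(B,0))$. Properties (a)–(c) persist, and the same argument applies on the invariant subspace $\mathbb R^r\times\{0\}$. ∎

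Theorems 8 and 13 answer Problem 1: the threshold is the reachable dimension. Individual sets of higher dimension may still admit static feedback, as a small ball around a stabilizable system does.

### B. The input direction and continuity

**Proposition 14.**

(a) For every $n\ge2$ and $m=2$, there is a compact set of controllable systems of dimension one that does not enable robust stabilization by static state-feedback.

(b) The scalar set $\{(2,1),(2,-1)\}$ has a static $\alpha$-stabilizer for every $\alpha\in(0,1]$, but no continuous static feedback stabilizes both members.

*Proof.* (a) Take a controllable single-input pair $(A,b)$ and $\bar x\ne0$ with $A\bar x=\bar x$. Consider the systems $(A,b\omega^\top)$, where $\omega$ ranges over the unit circle in $\mathbb R^2$. Given $g$, choose $\omega$ orthogonal to $g(\bar x)$. Then $\bar x$ is a closed-loop equilibrium.

(b) The first claim follows from Theorem 8. Suppose that a continuous $g$ stabilizes both systems. Neither of the maps $x\mapsto2x\pm g(x)$ has a positive fixed point, and neither can exceed $x$ throughout $(0,\infty)$. By continuity, $2x\pm g(x)<x$ for all $x>0$. Adding the two inequalities gives $4x<2x$, a contradiction. ∎

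## VII. Examples

*An autoregressive model.* Consider
$$
x_i(t+1)=x_{i+1}(t)+\theta_ix_1(t)\quad(i<n),\qquad x_n(t+1)=\theta_nx_1(t)+u(t).
$$
If all $n$ coefficients range over $[-2,2]$, this is (9) with $m=1$, and no static feedback works. If any one coefficient is known, the others may range over arbitrarily large compact intervals, and Corollary 9 provides a static $\alpha$-stabilizer for every $\alpha$.

*A two-wheeled inverted pendulum.* The model in [1, Sec. VIII] has six states, two inputs, and five uncertain parameters that enter affinely. In the notation of that paper, their nominal values are
$$
a_1=-0.0332,\quad a_2=0.2732,\quad b_1=0.0019,\quad b_2=-0.0073,\quad b_3=-0.0085,
$$
each with a tolerance of $5\%$. There, a dynamic controller is used to achieve $\alpha=0.9$.

With inputs $u_1+u_2$ and $u_1-u_2$, the model splits into a pitch subsystem and a yaw subsystem. The yaw subsystem is a double integrator, which is controllable because $b_3\ne0$. In the pitch subsystem, successive multiplication of the input vector by $A-I$ gives nonzero multiples of
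$$
(0,b_1,0,b_2),\quad(b_1,0,b_2,0),\quad b_2(0,a_1,0,a_2),\quad b_2(a_1,0,a_2,0).
$$
These are independent if $b_2(a_2b_1-a_1b_2)\ne0$. This holds on the whole parameter box, where $a_2b_1>4.6\cdot10^{-4}$ and $a_1b_2<2.7\cdot10^{-4}$. The input matrix has rank two throughout.

Since $5<6$, Corollary 9 applies. Every decay bound $\alpha\in(0,1]$ can be met for this model without controller memory.

## VIII. Conclusion

For compact sets of stabilizable systems with a common input direction, we have shown that dynamic feedback can be necessary only when the dimension of the uncertainty is at least the reachable dimension. Below this threshold, a static piecewise affine law achieves exponential input-to-state stability with every strict decay bound available to dynamic feedback. At the threshold, all static laws may fail, even for controllable systems with a known input matrix.

The construction has large transients. It remains open how much overshoot is unavoidable for static feedback, and how it depends on the gap between the two dimensions.

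## Appendix

### A. Proof of Lemma 6

Fix a track $j$ and omit it from the subscripts of $x,u,v,s$, and $W$. By (3) and (5), for $k\ge1$,
$$
x_k=\sum_{l=0}^{k-1}W^lB_js_{k-1-l}v_{k-1-l},\qquad\|x_k\|\le\frac{\kappa b_2}{1-\rho/\eta}\,s_{k-1}.\tag{10}
$$
Until $\Lambda$ and $\zeta$ are fixed below, the implicit constants do not depend on them.

For $k\le k_2$, (10) gives $\|x_k\|=O(s_k/\Lambda)$. Hence $Ax_k+Bu_k=s_kBv_k+O(s_k/\Lambda)$ for every system in $\Sigma_{\rm pk}$. For large $\Lambda$, therefore,
$$
\tfrac12b_1s_k\le\|Ax_k+Bu_k\|\le2b_2s_k\qquad(k\le k_2).\tag{11}
$$
Applied to the model itself, this also bounds $\|x_{k+1}\|$.

For $k=k_2+l$ with $l\ge1$, put $\bar W:=W/\eta$. Separating the contribution of $x_{k_2}$ gives
$$
\frac{x_k}{s_{k-1}}=\sum_{i=0}^{l-1}\bar W^iB_j\bar v+O(\zeta)+O(1/\Lambda).
$$
The matrix $\sum_{i<l}\bar W^i$ has inverse $(I-\bar W)(I-\bar W^l)^{-1}$. By (3) and the Neumann series, this inverse has norm at most $(1+\kappa)\kappa/(1-\rho/\eta)$. The first term on the right is thus bounded away from zero, uniformly in $j$ and $l$.

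Fix $\zeta$ small and $\Lambda>16b_2/b_1$ large enough that (11) holds and the two error terms total at most half of this lower bound. Then $\|x_p\|/s_p$ lies between two positive constants for all nodes of positive age.

Every $x\in D_p$ satisfies $\|x-x_p\|\le L^2\delta s_p$. This includes age zero, since $\Gamma^{-1}\le\delta$. Consequently, each successor satisfies
$$
x^+=Ax_p+Bu_p+O(L^2\delta s_p).\tag{12}
$$
As $L^2\delta\to0$, statements (a) and (b) follow.

For (c), consider the intervals $I_{j,k}:=[b_1s_{j,k}/4,\,4b_2s_{j,k}]$ with $0\le k<k_2$. For small $\delta$, they are pairwise disjoint and $I_{j,k}\subset[\Gamma^{2j-1},\Gamma^{2j+1})$. By (11) and (12), $I_{j,k}$ contains the norms of all successors of $(j,k)$ and of all points of $D_{j,k+1}$. This proves (c), after decreasing $c_1$ if necessary. ∎

### B. Proof of Lemma 7

We again omit the track index, and put $F:=A+BK_j$. Since $y_k=(F-W)x_k+(B-B_j)s_kv_k$, we have
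$$
y_k=\sum_{l=0}^kH_ls_{k-l}v_{k-l},\qquad H_0=B-B_j,\quad H_l=(F-W)W^{l-1}B_j\ \ (l\ge1).\tag{13}
$$
Let $H(z):=\sum_lH_lz^l$ and $\chi(z):=\det(I-zW)=\sum_{l=0}^n\chi_lz^l$. By the adjugate formula, $Q(z):=\chi(z)H(z)$ is a matrix polynomial of degree at most $n$. For $2n\le k<k_1$, the hypothesis gives
$$
\sum_{l=0}^n\Lambda^{-l}Q_lv_{k-l}=\frac1{s_k}\sum_{l=0}^n\chi_ly_{k-l}=O(\mu).
$$
The matrix with columns $\operatorname{col}(v_k,\dots,v_{k-n})$, $2n\le k<k_1$, has full row rank. By compactness of the cubes $V_k$, it has a uniformly bounded right inverse. Hence $\|Q_l\|\le C\mu$ for all $l$.

The series $1/\chi(z)$ is a product of $n$ geometric series whose ratios have modulus at most $\rho$. Its $l$th coefficient has modulus at most $\binom{l+n-1}{n-1}\rho^l\le C\rho_1^l$. Therefore,
$$
\|H_l\|\le C\mu\rho_1^l\qquad\text{for all }l.\tag{14}
$$
Since $s_{k-l}\le\eta^{-l}s_k$ and $\rho_1<\eta$, (13) gives $\|y_k\|\le C\mu s_k$.

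Suppose that no $\mu_0$ and $C$ give the bound on $F^t$. Then there is a sequence of systems in $\Sigma_{\rm pk}$ and triples in $\mathcal K$ satisfying (14), along which $\mu\to0$ and $\sup_t\rho_1^{-t}\|F^t\|\to\infty$. Pass to a subsequence with limits $(A,B)$ and $(\hat A,\hat B,K)$. Write $F=A+BK$ and $W=\hat A+\hat BK$ for the limiting matrices.

By (14), $B=\hat B$ and $(F-W)W^lB=0$ for all $l\ge0$. Thus $F$ and $W$ agree on the reachable subspace $\mathcal R$ of $(W,B)$. This subspace is therefore $F$-invariant, and $F|_{\mathcal R}$ has spectral radius at most $\rho$.

Since $\operatorname{im}B\subset\mathcal R$, all matrices $A+BK'$ leave $\mathcal R$ invariant and induce the same map on $\mathbb R^n/\mathcal R$. Choosing $K'$ as in (3) shows that this map also has spectral radius at most $\rho$.

Hence $F$ has spectral radius less than $\rho_1$. A strict Lyapunov inequality for $F/\rho_1$ gives a common bound $\|\tilde F^t\|\le C\rho_1^t$ for all $\tilde F$ near $F$. This contradicts the choice of the sequence. ∎

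### C. Proof of Lemma 10

We list the coincidences that must be avoided, estimate their probabilities for random $v_p$, and apply Lemma 2.

*Step 1: Bad configurations.* Put
$$
G:=\max\{\Lambda,c_2/c_1\},\qquad h_0:=\Big\lceil\frac{n+1}{r-d}\Big\rceil,\qquad J:=2\lceil dh_0+1\rceil.
$$
Since $\eta<\beta$, we can choose $N\ge J+k_2$ with
$$
G^{J+k_2}\eta^{N-J-k_2}\le\beta^N.\tag{15}
$$
Let $R:=(G^2/\beta)^N$. None of these numbers depends on $\delta$.

Call a collection of nodes *comparable* if the ratio of any two of their scales is at most $R$. For small $\delta$, comparable nodes of age at most $k_2$ lie on the same track. Moreover, the nodes comparable to a given node lie on at most
$$
1+\frac{T\log(1/\eta)+C}{2\log\Gamma}\le T\tag{16}
$$
tracks, with at most $C$ of them on each track. Note also that $q\le T$.

Put $\varepsilon:=L^3\delta$. For a model index $i\in\{1,\dots,q\}$, define
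$$
E_i(p,p'):=A_ix_p+B_iu_p-x_{p'}.
$$
A pair $(p,p')$ with $p=(j,k)$ is a *jump* if $p'\ne(j,k+1)$.

A *configuration* consists of a list of distinct comparable nodes and, except in type 1, a model index $i$. Let $s$ be the largest scale in the list. There are five types, and a configuration is *bad* if the stated inequalities hold.

1. Two nodes $p,p'$ of positive age, with $\|x_p-x_{p'}\|\le\varepsilon s$.
2. A node $p$ of age less than $k_1$ and a node $p'$ of age greater than $k_2$, with $\|E_i(p,p')\|\le\varepsilon s$.
3. Mature nodes $p_0,\dots,p_{M-1}$, where $1\le M\le N$, with $\|E_i(p_l,p_{l+1})\|\le\varepsilon s$ for $0\le l<M$. Here $p_M:=p_0$.
4. Mature nodes $p_0,\dots,p_N$ on at least $h_0$ tracks, with $\|E_i(p_l,p_{l+1})\|\le\varepsilon s$ for $0\le l<N$.
5. As in type 4, except that the nodes lie on fewer than $h_0$ tracks and at least $J$ consecutive pairs are jumps.

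*Step 2: It suffices that no configuration is bad.* If two balls intersect, their nodes are comparable by Lemma 6(a) and form a bad configuration of type 1. This gives (a).

Fix a system in $\Sigma_{\rm pk}$ and a model $i$ within distance $\delta$ of it. If $p\to p'$ and $p'$ has positive age, then Lemma 6 and (12) give
$$
s_{p'}\le Gs_p,\qquad\|E_i(p,p')\|\le CL^2\delta\max\{s_p,s_{p'}\}\le\varepsilon\max\{s_p,s_{p'}\}.\tag{17}
$$
If, in addition, $p$ has age less than $k_1$, then $s_p\le Gs_{p'}$ by Lemma 6(a) and (c). The absence of bad configurations of type 2 then forces $p'$ to have age at most $k_2$. Statement (b) now follows from Lemma 6(c).

For (c), suppose that a chain of mature nodes has $s_{p_N}>\beta^Ns_{p_0}$. By (17), all its scales lie between $(\beta/G)^Ns_{p_0}$ and $G^Ns_{p_0}$, so its nodes are comparable. They are distinct, since a shortest repetition would be a bad configuration of type 3. By types 4 and 5, the chain has fewer than $J$ jumps.

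At most $k_2$ of its nodes have age less than $k_2$, because all such nodes lie on one track. Hence all but at most $J+k_2$ steps multiply the scale by $\eta$, and each remaining step multiplies it by at most $G$. By (15), $s_{p_N}\le\beta^Ns_{p_0}$, a contradiction.

*Step 3: Probability estimates.* For now, let all the *variables* $v_{j,k}$, $j\in\mathbb Z$, be independent and uniform on $V_k$. Those with $k<k_1$ are called *test variables*. Throughout this step, we replace $\varepsilon$ by $3\varepsilon$ in the definition of badness. We use two facts.

(F1) The norms of the input matrices are bounded away from zero. Hence, for each such matrix $B$ and any fixed $y$, the probability that $\|Bv_p-y\|\le C\varepsilon$ is $O(\varepsilon)$.

(F2) For each $j$, there is an $r\times n$ matrix $P_j$ with orthonormal rows and the following property. If $p=(j,k)$ is mature, then $P_jx_p/s_p$ has density at most $C$, conditionally on all variables other than $v_{j,k-n},\dots,v_{j,k-1}$.

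To prove (F2), recall that feedback preserves the reachable subspace. By compactness of $\mathcal K$, the $r$th largest singular value of $\mathcal C_j:=[\,B_j\ \cdots\ W_j^{n-1}B_j\,]$ is therefore bounded away from zero. Let the rows of $P_j$ be its first $r$ left singular vectors. Under the conditioning, (10) shows that $x_p/s_p$ is a constant plus $\mathcal C_j$ times a uniform vector on a box. The side lengths of this box lie between two positive constants. The density bound follows.

*Type 1.* Suppose that the nodes lie on the same track. The variable immediately preceding the older node affects only that node's state, so (F1) gives probability at most $C\varepsilon$. If they lie on different tracks, one of them is mature, and (F2) gives $C\varepsilon^r$. By (16), the sum over all configurations containing a given node is at most $C(\varepsilon+T\varepsilon^r)$.

*Type 2.* The pair $(x_p,u_p)$ depends only on test variables. The $n$ variables preceding $p'$ are not test variables, since $k_2=k_1+n$. By (F2), the probability is at most $C\varepsilon^r$, *conditionally on any values of the test variables*. For a given $p'$, the sum over $p$ and $i$ is at most $CT\varepsilon^r$.

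*Types 3 and 4.* Suppose that the configuration has $M$ nodes on $h$ tracks, and put
$$
Z:=s^{-1}(x_{p_l},u_{p_l})_{l=0}^{M-1}\in\mathbb R^{M(n+m)}.
$$
We claim that, for any fixed subspace $\mathcal V$,
$$
\Pr\{\operatorname{dist}(Z,\mathcal V)\le C\varepsilon\}=O\big(\varepsilon^{\,hr+Mm-\dim\mathcal V}\big).\tag{18}
$$
To see this, form a vector $\Pi Z\in\mathbb R^{hr+Mm}$ from the following blocks:

- $(u_p-K_jx_p)/s=(s_p/s)v_p$, for each listed node $p=(j,k)$;
- $P_jx_p/s$, for the youngest listed node $p$ on each track $j$ that occurs.

The map $\Pi$ is linear, is not random, and has norm at most $C$. The blocks depend on disjoint sets of variables, so they are independent. By (F2), their joint density is at most $C$. Also, $\|\Pi Z\|\le C$. On the event in (18), $\Pi Z$ lies within $O(\varepsilon)$ of $\Pi\mathcal V$. Bounding the volume of this neighborhood inside a ball of radius $C$ proves (18).

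Now put $\omega_l:=u_{p_l}-K_ix_{p_l}$. If the configuration is bad, then
$$
x_{p_{l+1}}=W_ix_{p_l}+B_i\omega_l+O(\varepsilon s).
$$
We compare this with an exact solution of $\hat x_{l+1}=W_i\hat x_l+B_i\omega_l$. For type 4, take $\hat x_0=x_{p_0}$. For type 3, take the unique solution with $\hat x_M=\hat x_0$. It exists because $I-W_i^M$ has an inverse of norm at most $\kappa/(1-\rho)$.

In both cases, $\|x_{p_l}-\hat x_l\|\le C\varepsilon s$. The possible lists $(\hat x_l,K_i\hat x_l+\omega_l)_{l<M}$ form a fixed subspace. Its dimension is $Mm$ for type 3 and $n+Mm$ for type 4. By (18), the respective probabilities are at most $C\varepsilon^{hr}$ and $C\varepsilon^{hr-n}$.

By (16), a given node belongs to at most $CqT^{h-1}\le CT^h$ such configurations. The respective sums are thus at most
$$
C\sum_{h=1}^{N}(T\varepsilon^r)^h\qquad\text{and}\qquad C\varepsilon^{-n}\sum_{h=h_0}^{N+1}(T\varepsilon^r)^h.
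$$

*Type 5.* Order the variables lexicographically by $(j,k)$. For a jump $(p,p')$ with $p'=(j',k')$, the variables $v_p$ and $v_{j',k'-1}$ are different. Call the later of the two the *leading variable* of the jump.

The residual $E_i(p,p')$ equals a function of earlier variables plus a term in the leading variable. That term is either $s_pB_iv_p$ or $-s_{j',k'-1}B_{j'}v_{j',k'-1}$. By (F1), conditionally on the earlier variables, the residual has norm at most $3\varepsilon s$ with probability at most $C\varepsilon$.

The nodes are distinct, so each variable leads at most two jumps. Select $J/2$ jumps with different leading variables and condition successively in their order. This gives probability at most $C\varepsilon^{J/2}$. The sum over the configurations containing a given node is at most $CT^{h_0}\varepsilon^{J/2}$.

We have $T\varepsilon^r\le2L^{3r}\delta^{r-d}$, $(r-d)h_0-n\ge1$, and $J/2-dh_0\ge1$. Put $\gamma:=\frac12\min\{1,r-d\}$. Since $L$ is polylogarithmic in $1/\delta$, we obtain for small $\delta$:

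(S1) The configurations of types 1, 3, 4, and 5 that contain a given node have total probability of badness at most $\delta^\gamma$.

(S2) The same bound holds for the configurations of type 2 with a given $p'$, conditionally on any values of the test variables.

*Step 4: Localization and periodicity.* Associate an *event* with each configuration as follows. For each listed node $p=(j,k)$, delete from $x_p$ and $u_p$ all terms containing $v_{j,l}$ with $l<k-L$. Then impose the inequalities of Step 1 with $2\varepsilon$ in place of $\varepsilon$. We say that the event *involves* the retained variables.

By (10), the deleted terms have norm at most $C(\rho/\eta)^Ls_p=o(\delta)s_p$. Badness with tolerance $\varepsilon$ therefore implies the event, and the event implies badness with tolerance $3\varepsilon$. It suffices to avoid all events, and (S1) and (S2) apply to them.

Each event involves at most $(N+1)(L+1)$ variables, and a given variable can be involved through at most $L+1$ nodes. Assign the scale $s_p$ to the variable $v_p$. For small $\delta$, the scales of the variables in one event differ by a factor of at most
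$$
R\Lambda^{k_2}\eta^{-L}<\Gamma^{1/2}.\tag{19}
$$

Now identify $v_{j+q,k}$ with $v_{j,k}$. By (19), no event involves two identified variables, so its probability and its conditional probability given the test variables are unchanged. Shifting all nodes of a configuration by $q$ tracks produces the same event, so only finitely many events remain. Every event involving an identified variable has a shift involving any prescribed representative of that variable. We may therefore continue to count events through a fixed representative.

*Step 5: Fixing the test variables.* The test variables occur in too many events of type 2 for Lemma 2 to apply directly, so we fix them first. Their scales on track $j$ lie in $[\Gamma^{2j},\Lambda^{k_1}\Gamma^{2j}]$. By (19), all events involving a given variable, taken together, involve test variables of at most one track.

For each $j\in\{1,\dots,q\}$, consider the events of types 1, 3, 4, and 5 that involve a test variable of track $j$. By (S1), their total probability is at most $k_1(L+1)\delta^\gamma$. By averaging, we can fix the test variables of track $j$ so that their total conditional probability obeys the same bound. These choices do not interact for different $j$.

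The remaining variables are still independent. The events involving any one of them have total conditional probability at most $(k_1+2)(L+1)\delta^\gamma$. Indeed:

- those of type 2 contribute at most $(L+1)\delta^\gamma$, by (S2);
- the others that involve no test variable contribute at most $(L+1)\delta^\gamma$, by (S1);
- the rest contribute at most $k_1(L+1)\delta^\gamma$, by the choice just made.

An event involving only test variables now has probability zero, since its probability is zero or one and is less than one. For every other event, the events sharing a remaining variable with it, itself included, have total probability at most
$$
(N+1)(k_1+2)(L+1)^2\delta^\gamma.
$$
This is at most $1/4$ for small $\delta$. Lemma 2 provides a choice of the remaining variables for which no event occurs. ∎

### D. Proof of Theorem 11

By Lemma 6(a) and the definition of the shells, $\|g(x)\|\le C\Gamma^3\|x\|$. Fix $(A,B)\in\Sigma_{\rm pk}$. We first consider trajectories of (1) such that
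$$
\|w(t)\|\le\delta\|x(t)\|\qquad\text{for all }t.\tag{20}
$$
While such a trajectory moves along track $j$, let $\tilde x_k$ be its deviation from $x_{j,k}$. With $F:=A+BK_j$ and $y_k$ as in (6), a step taken from $D_{j,k}$ satisfies
$$
\tilde x_{k+1}=F\tilde x_k+y_k+O(\delta s_{j,k}).\tag{21}
$$

*Step 1: A trajectory that passes the test completes the track.* Suppose that the state visits $D_{j,n},\dots,D_{j,k_1}$ at consecutive times. Then $\|\tilde x_k\|\le L\delta s_{j,k}$ for $n\le k\le k_1$. By (21), $\|y_k\|\le CL\delta s_{j,k}$ for $n\le k<k_1$.

For small $\delta$, Lemma 7 extends this bound to all $k<T$ and gives $\|F^t\|\le C\rho_1^t$. If $k_1<k\le T$ and the trajectory has followed the track through age $k-1$, then
$$
\|\tilde x_k\|\le CL\delta\Big(\rho_1^{k-k_1}s_{j,k_1}+\sum_{l=k_1}^{k-1}\rho_1^{k-1-l}s_{j,l}\Big)\le CL\delta s_{j,k}\le L^2\delta s_{j,k}.
$$
By induction, it follows the track all the way to $D_{j,T}$.

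*Step 2: The search succeeds.* Suppose that the state is in $D_{j,k}$ with $k<n$. By Lemmas 6(c) and 10(b), within $k_1$ steps it either advances along the track to $D_{j,k_1}$ or moves to $D_{j+1,0}$. In the first case, Step 1 applies. In the second, the same alternative holds for track $j+1$.

One of the models $j+1,\dots,j+q$ is within $\delta$ of $(A,B)$. If the trajectory reaches the age-zero cell of that track, then $\tilde x_0$ and all $y_k$ are $O(\delta)$ relative to their scales. Over the fixed number $k_1$ of steps, (21) keeps the relative deviation below $C\delta\le L\delta$. The trajectory therefore passes that test.

Consequently, the state reaches $D_{j',T}$ for some $j'\in\{j,\dots,j+q\}$ after $\tau\le qk_1+T$ steps. Its initial norm was at least $\Gamma^{2j-3}$, and its final norm is at most $C\Gamma^{2(j+q)}\eta^T$. The ratio of the final to the initial norm is at most
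$$
C\Gamma^{2q+3}\eta^T\le\delta\beta^{qk_1+T}\le\delta\beta^\tau.\tag{22}
$$
The first inequality holds for small $\delta$, because $\eta<\beta$ and $q\log\Gamma\le\delta^{-d_0}L^2=o(T)$.

*Step 3: Exponential decay.* Suppose that $x(t_0),\dots,x(t-1)$ all lie in cells of mature nodes. Split the corresponding chain into blocks of $N$ steps and a shorter remainder. Lemma 10(c), together with Lemma 6(a) and (b), gives
$$
\|x(t)\|\le C\beta^{t-t_0}\|x(t_0)\|.\tag{23}
$$

Divide the trajectory into rounds. Each round consists of a possibly empty stretch in mature cells, followed by the search and descent of Step 2. A stretch may last forever or end at the origin, where the trajectory stays by (20). These cases are covered by (23).

By (22) and (23), a complete round of length $\tau$ multiplies the norm by at most $C\delta\beta^\tau$. This is at most $\beta^\tau$ for small $\delta$. We now fix $\delta$. The second part of each round has bounded duration, and $g$ has linear growth. Hence there is $c'\ge1$, depending on $\delta$ but not on the system or the trajectory, such that (20) implies
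$$
\|x(t)\|\le c'\beta^t\|x(0)\|.\tag{24}
$$
By time invariance and causality, the same estimate holds on any time interval on which (20) holds.

*Step 4: Arbitrary disturbances.* Fix $t$. If $\|w(\tau)\|\le\delta\|x(\tau)\|$ for all $\tau<t$, then (24) gives (2). Otherwise, let $\tau<t$ be the last time at which this inequality fails. Choose $c''$ with $\|Ax+Bg(x)\|\le c''\|x\|$ for all $x$ and all systems in $\Sigma_{\rm pk}$. Then
$$
\|x(\tau+1)\|\le(1+c''/\delta)\|w(\tau)\|.
$$
Applying (24) from time $\tau+1$ yields
$$
\|x(t)\|\le c'(1+c''/\delta)\,\beta^{t-1-\tau}\|w(\tau)\|.
$$
This proves (2). ∎

## References

[1] A. Shakouri, M. Heidema, and H. J. van Waarde, "Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback," arXiv:2608.19010, 2026.

[2] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Systems & Control Letters*, vol. 6, 1985.

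[3] M. Fu and B. R. Barmish, "Adaptive stabilization of linear systems via switching control," *IEEE Transactions on Automatic Control*, vol. 31, 1986.

[4] P. P. Khargonekar, K. Poolla, and A. Tannenbaum, "Robust control of linear time-invariant plants using periodic compensation," *IEEE Transactions on Automatic Control*, vol. 30, 1985.

[5] X. Zeng, N. Ozay, and M. Sznaier, "Benefits of linear dynamic state feedback in co-stabilization," arXiv:2609.23692, 2026.

[6] I. R. Petersen, "Quadratic stabilizability of uncertain linear systems: Existence of a nonlinear stabilizing control does not imply existence of a linear stabilizing control," *IEEE Transactions on Automatic Control*, vol. 30, 1985.

[7] F. Blanchini and A. Megretski, "Robust state feedback control of LTV systems: Nonlinear is better than linear," *IEEE Transactions on Automatic Control*, vol. 44, 1999.

[8] I. R. Petersen, "A procedure for simultaneously stabilizing a collection of single input linear systems using non-linear state feedback control," *Automatica*, vol. 23, 1987.

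[9] B. Ho-Mock-Qai, "Simultaneous and robust stabilization of nonlinear systems by means of continuous and time-varying feedback," Ph.D. dissertation, University of Maryland, 1996.

[10] T. Alves Lima, M. Della Rossa, and A. Girard, "Feedback stabilization of switched systems: Memory is not needed," arXiv:2605.19709, 2026.

[11] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM Journal on Control*, vol. 6, 1968.

[12] A. S. Morse, D. Q. Mayne, and G. C. Goodwin, "Applications of hysteresis switching in parameter adaptive control," *IEEE Transactions on Automatic Control*, vol. 37, 1992.

[13] J. C. Willems, P. Rapisarda, I. Markovsky, and B. L. M. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, vol. 54, 2005.

[14] T. Sauer, J. A. Yorke, and M. Casdagli, "Embedology," *Journal of Statistical Physics*, vol. 65, 1991.

[15] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. Wiley, 2016.
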